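# Staircase Chirps with Near Square-Root Ambiguity on Every Window: Sequence Design and Toeplitz Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saligrama showed that the cubic chirp $\exp(2\pi i\alpha t^3)$, with $\alpha$ a quadratic irrational, has worst-case normalized autocorrelation of order about $n^{-1/4}$ at every length $n$. We show that cubic chirps with algebraic coefficients come arbitrarily close to the best possible exponent $1/2$ once integer parts are allowed in the phase. For each $\epsilon>0$ and $A\ge1$ we give a closed-form, infinite, complex unimodular sequence whose normalized autocorrelation is $O(n^{-1/2+\epsilon})$. The bound holds on every window of every length $n$, at every nonzero lag up to $n^A$, and under every Doppler shift and Doppler rate. The associated Toeplitz matrices with up to $n^A$ columns have the restricted isometry property (RIP) of order $n^{1/2-2\epsilon}$ for large $n$. We also show that an ordinary cubic chirp with two independent quadratic irrational coefficients has correlation exponent $1/3-\epsilon$ and RIP order $n^{2/5-\epsilon}$, for $O(n)$ columns taken from the start of the sequence. The proofs use Schmidt's subspace theorem, so the constants are ineffective.

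## 1 Introduction

A probing signal for channel estimation, radar or system identification should be nearly orthogonal to its own delays. Often the transmitter does not know when the receiver will start recording or how long it will record. The echoes may also be shifted in frequency. This calls for one infinite sequence that is good on all windows at once. An i.i.d. sequence does not qualify, since it almost surely contains arbitrarily long, nearly constant stretches.

When the length is fixed in advance, correlations of square-root size are well understood. Examples include Alltop's cubic sequences [2], used for compressed radar in [14], the Legendre sequence [19], and the recent designs [17, 25]. Their guarantees are stated at the scale of the design length and give nothing on much shorter windows. Gyarmati [11] treats windows of a finite sequence down to about the fourth root of its length.

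Saligrama [21] removed the design length by using the chirp $\exp(2\pi i\alpha t^3)$ with $\alpha$ a quadratic irrational. He obtained the decay exponent $1/4$ for lags $O(n)$, unaffected by Doppler shifts. For the golden ratio he stated that the resulting Toeplitz matrices have RIP order about $n^{3/8}$, and he conjectured that quadratic irrationals cannot do much better.

We determine how far the decay exponent can be raised. Replace the sweep rate $\alpha t$ in the phase $t^2\cdot\alpha t$ by a sum of staircases $\sum_i c_i\lfloor\theta_it\rfloor$ with explicit algebraic parameters. The exponent then rises from $1/4$ to $1/2-\epsilon$, and the range of lags grows to any prescribed power of $n$ (Theorem 1). No unimodular sequence has exponent above $1/2$. We know of no earlier closed-form sequence with such a bound for all windows, Doppler shifts and polynomially long lags. Without integer parts, adding an independent quadratic term already gives exponent $1/3-\epsilon$ and RIP order $n^{2/5-\epsilon}$ for the steady-state matrices of [21] (Theorem 2).

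Our RIP orders stay below $\sqrt n$. Explicit matrices without Toeplitz structure pass that value [6, 16]. The gain here is that one fixed chirp serves every size and starting time.

The main step is a bound for quadratic exponential sums in many variables. Near square-root bounds for such sums are known for almost all coefficients [18]. We need them for explicit coefficients multiplied by a lag that may far exceed the length of the sum. The subspace theorem with moving targets [20] requires targets of negligible height and does not cover this case.

The paper is organized as follows. Section 2 sets up the problem and records the limit $1/2$. Section 3 constructs the sequences and proves the main theorem. Section 4 treats the RIP, and Section 5 discusses limitations.

## 2 Problem Setup

Write $e(x)=\exp(2\pi ix)$, and let $(u_t)_{t\in\mathbb Z}$ satisfy $|u_t|=1$. A system with $p$ taps, driven by $u$ and observed for $n$ consecutive samples, has the normalized Toeplitz sensing matrix

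$$U_s=n^{-1/2}\,(u_{s+i-j})_{1\le i\le n,\ 1\le j\le p}.$$

The integer $s$ fixes the starting time. The steady-state matrix of [21] is $U_p$. If only $u_1,\dots,u_n$ are transmitted, the columns are instead zero-padded shifts of this block.

**Definition 1.** For a finite interval $I\subset\mathbb Z$, a lag $\tau$, a Doppler shift $\nu$ and a Doppler rate $\nu'$, the *ambiguity function* is

$$S(I,\tau,\nu,\nu')=\sum_{t\in I}u_{t+\tau}\,\overline{u_t}\;e(\nu t+\nu't^2).$$

Put $S(I,\tau)=S(I,\tau,0,0)$. The *aperiodic autocorrelation* at length $n$ is $S(\{1,\dots,n-\tau\},\tau)$. A bound $O(n^{1-\gamma})$ for such sums at length $n$ is called *decay with exponent* $\gamma$.

**Definition 2.** For a matrix with unit columns, $\delta_q$ is the least number such that the Gram matrix of any $q$ columns has its eigenvalues in $[1-\delta_q,1+\delta_q]$. The matrix has the *RIP of order* $q$ if $\delta_q<1$.

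By Gershgorin's theorem, with $G$ the full Gram matrix,

$$\delta_q\le\max_{|\mathcal I|=q}\ \max_{i\in\mathcal I}\sum_{j\in\mathcal I,\ j\ne i}|G_{ij}|.\tag{1}$$

The following limits are consequences of Parseval's identity and Welch's bound [24].

**Proposition 1.** *Let $u$ be any unimodular sequence and $n\ge1$.*

1. *If $|I|=n$, then $\max_\nu|S(I,\tau,\nu,0)|\ge\sqrt n$ for every $\tau$.*
2. *Some interval with $|I|=n$ and some $1\le\tau<2n$ satisfy $|S(I,\tau)|\ge\sqrt{n/2}$.*
3. *At some length below $3n$, an aperiodic autocorrelation at a nonzero lag has modulus at least $\sqrt{n/8}$.*

*So no exponent $\gamma>1/2$ is possible in any of these senses.*

**Proof.** The mean of $|S|^2$ over $\nu\in[0,1]$ is $n$, which gives the first claim. For $p=2n$, the Gram matrix of $U_p$ has trace $2n$ and rank at most $n$. Its squared entries therefore sum, in modulus, to at least $4n$. Some off-diagonal entry then has modulus at least $(2n)^{-1/2}$, which gives the second claim. The corresponding sum is a difference of two aperiodic autocorrelations at lengths below $3n$, which gives the third. ∎

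## 3 Sequence Design

Fix $g\ge1$ and put $N=2g+2$. For $\theta,c\in\mathbb R^g$ define the *staircase chirp*

$$u_t=e\Big(t^2\sum_{i=1}^gc_i\lfloor\theta_it\rfloor\Big),\qquad t\in\mathbb Z.\tag{2}$$

Call $(\theta,c)$ *admissible* if its coordinates are algebraic and no nonzero rational polynomial of total degree at most $N2^{N^2}$ vanishes at $(\theta,c)$.

**Theorem 1.** *Let $0<\epsilon<1/2$, $A\ge1$ and $g\ge16(A+2)/\epsilon^2$, and let $(\theta,c)$ be admissible. There is a constant $C=C(\epsilon,A,\theta,c)$ such that the sequence (2) satisfies*

$$|S(I,\tau,\nu,\nu')|\le C\,n^{1/2+\epsilon}$$

*for all $n\ge1$, all intervals $I$ of at most $n$ integers, all $1\le|\tau|\le n^A$, and all real $\nu,\nu'$.*

**Remark.** Admissible points are easy to write down. Split the first $4gN^2$ primes into $2g$ consecutive blocks of size $2N^2$, and let each coordinate be the sum of the square roots of the primes in one block. The Galois group changes the signs of these square roots independently. A rational polynomial vanishing at the point therefore vanishes on a product grid with $2^{2N^2}$ points on each side. If its degree is at most $N2^{N^2}$, it is zero.

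The proof has three steps. We reduce the theorem to a count of lattice points, encode an excessive count as small values of polynomials, and rule out those values with the subspace theorem.

Throughout the proof, $|\cdot|$ is the maximum norm. Constants implied by $\ll$ never depend on $n,I,\tau,\nu,\nu'$. We put

$$\kappa=7\sqrt{(A+2)/g}\le 7\epsilon/4 .$$

**Reduction to lattice points.** Write $v\in\mathbb Z^N$ with coordinates $w_0,\dots,w_g,k_0,\dots,k_g$. For an integer $\sigma\ge1$ and a real $\zeta$, define a linear map $L=L_{n,\sigma,\zeta}$ by

$$\begin{aligned}
(Lv)_{w_0}&=w_0/n,\qquad (Lv)_{w_i}=w_i-\theta_iw_0,\qquad (Lv)_{k_i}=k_i-\sigma c_iw_0\quad(1\le i\le g),\\
(Lv)_{k_0}&=n\Big(k_0+\sum_{i=1}^g\theta_ik_i-\sigma\sum_{i=1}^gc_iw_i-\zeta w_0\Big).
\end{aligned}$$

Let $M(n,\sigma)=\sup_\zeta\#\{v\in\mathbb Z^N:|Lv|\le1/2\}$. The passage from a quadratic sum to such a count is standard; see for instance [10].

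**Lemma 1.** *If $|I|\le n$ and $\tau\ge1$, then*

$$|S(I,\tau,\nu,\nu')|\ll(\log2n)^{g+1}\sqrt{n\,M(n,2\tau)}.$$

**Proof.** Put $\sigma=2\tau$. For $z=(t,x)\in\mathbb Z\times\mathbb Z^g$ let $Tz=(t/n,\ x-t\theta)$. The condition $x_i=\lfloor\theta_it\rfloor$ says that $x_i-\theta_it\in(-1,0]$. In that case

$$\lfloor\theta_i(t+\tau)\rfloor=x_i+m_i,\qquad m_i=\lfloor\theta_i\tau-(x_i-\theta_it)\rfloor .$$

Each $m_i$ takes at most two values, each on a subinterval of $(-1,0]$. For a fixed vector $m$, the phase of $u_{t+\tau}\overline{u_t}$ is $(\sigma t+\tau^2)\,c\cdot x+(t+\tau)^2\,c\cdot m$. Up to unimodular factors, $S$ is thus a sum of at most $2^g$ sums

$$\sum_{z\in\mathbb Z^{g+1}}1_{\mathcal B}(Tz)\,e\big(\tfrac12z^{\top}Bz+\xi\cdot z\big),\qquad B=\begin{pmatrix}\zeta'&\sigma c^{\top}\\ \sigma c&0\end{pmatrix}.\tag{3}$$

Here $\zeta'$ and $\xi$ are real, and $\mathcal B$ is a box with sides of length at most $1$. Let $o$ be its center.

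Fix a smooth real function $\Psi$ supported in $[-2,2]^{g+1}$ and equal to $1$ on $[-1,1]^{g+1}$. Consider the points with $|Tz-o|\le2$. By Liouville's inequality, distinct values of any one coordinate of $Tz$ differ by at least $(2n)^{-O(1)}$. On these points, the indicator of each side of $\mathcal B$ therefore agrees with zero or with a trapezoid whose ramps have width $(2n)^{-O(1)}$. The Fourier transform of such a trapezoid has $L^1$ norm $O(\log2n)$.

For every integer $z$, the value $1_{\mathcal B}(Tz)$ is the product of these trapezoids and $\Psi(Tz-o)$. Fourier inversion of the trapezoids changes only $\xi$. Hence (3) is $\ll(\log2n)^{g+1}\sup_\xi|\Theta|$, where

$$\Theta=\sum_z\Psi(Tz-o)\,e\big(\tfrac12z^\top Bz+\xi\cdot z\big).$$

Put $F_w(y)=\Psi(y+Tw-o)\Psi(y-o)$. Expanding the square and applying Poisson summation, with $\det T=1/n$, gives

$$|\Theta|^2\le\sum_{w\in\mathbb Z^{g+1}}\Big|\sum_zF_w(Tz)\,e(z\cdot Bw)\Big|\le n\sum_{w,k\in\mathbb Z^{g+1}}\big|\widehat{F_w}\big(T^{-\top}(k-Bw)\big)\big|.$$

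The function $F_w$ vanishes unless $|Tw|\le4$, and its derivatives are bounded uniformly. Also $(Tw,\,T^{-\top}(k-Bw))=Lv$ for $v=(w,k)$ and $\zeta=\zeta'+\sigma\,\theta\cdot c$. Therefore

$$|\Theta|^2\ll n\sum_{v\in\mathbb Z^N}(1+|Lv|)^{-N-1}.$$

By taking differences, any cube of side $1/2$ contains at most $M(n,\sigma)$ points of $L\mathbb Z^N$. The last sum is thus $O(M(n,\sigma))$. ∎

The count is controlled by the following statement, which is the core of the paper.

**Proposition 2.** *Under the hypotheses of Theorem 1 there is an $n_0$ with the following property. Let $n\ge n_0$, let $1\le\sigma\le2n^A$ be an integer, and let $\zeta\in\mathbb R$. If $v_1,\dots,v_r\in\mathbb Z^N$ are linearly independent and $|Lv_s|\le1/2$ for all $s$, then*

$$\prod_{s=1}^r|Lv_s|\ge n^{-\kappa}.$$

The subspace theorem does not apply to $L$ directly, because $\sigma$ and $\zeta$ vary. We remove $\zeta$ by using polynomials that do not see it. We remove $\sigma$ by dividing the coordinates $k_i$ by it. Clearing denominators then costs a power of $\sigma$, and we show that this power can be kept small on average.

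**Polynomials in minors.** Fix $1\le r\le N$. Let $(v_{as})$ be an $N\times r$ matrix of indeterminates whose rows are labelled $w_0,\dots,w_g,k_0,\dots,k_g$. Let $V$ be the $\mathbb Q$-span of all products of $N$ of its $r\times r$ minors. Then $\dim V\le2^{N^2}$. Each element of $V$ is homogeneous of degree $N$ in every column and has degree at most $N$ in every row.

The space $V$ is bigraded by

$$j=\text{total degree in the rows }k_0,\dots,k_g,\qquad h=(\text{degree in row }w_0)-(\text{degree in row }k_0).$$

The derivations $E_{ab}=\sum_sv_{as}\,\partial/\partial v_{bs}$ send each minor to zero or to a minor, up to sign. They therefore preserve $V$. They satisfy $[E_{ab},E_{a'b'}]=\delta_{ba'}E_{ab'}-\delta_{ab'}E_{a'b}$.

Give $V_{\mathbb R}$ the Fischer inner product $\langle f,f'\rangle=(f(\partial)f')(0)$, with norm $\|\cdot\|$. Different bidegrees are orthogonal, and $E_{ab}^*=E_{ba}$. For $1\le i\le g$ define

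$$X_i=E_{w_0k_i}+E_{w_ik_0},\qquad Y_i=E_{w_0w_i}-E_{k_ik_0},\qquad Z=E_{w_0k_0},\qquad H=E_{w_0w_0}-E_{k_0k_0}.$$

Let $\mathcal X$ be the set of the $2g$ operators $X_i,Y_i$. The operator $H$ multiplies by $h$. The operators $X_i$, $Y_i$ and $Z$ change $(j,h)$ by $(-1,1)$, $(0,1)$ and $(-1,2)$ respectively. The commutation rule gives

$$\sum_{X\in\mathcal X}[X,X^*]=2gH,\qquad[Z,Z^*]=H,\qquad[Z,X_i^*]=Y_i,\qquad[Z,Y_i^*]=-X_i.\tag{4}$$

Moreover, $Z$ commutes with every member of $\mathcal X$, and the commutator of any two members of $\mathcal X$ is a multiple of $Z$.

Let $K=V\cap\ker Z$. This space is bigraded, and the members of $\mathcal X$ act on it as commuting nilpotent operators. A polynomial in $K$ is unchanged when a multiple of row $w_0$ is added to row $k_0$. On $K$ we have $0\le h\le N$, since $h\|f\|^2=\|Z^*f\|^2$.

By a *submodule* we mean a bigraded $\mathbb Q$-subspace that is stable under $\mathcal X$.

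**Lemma 2.** *Every unit vector $f\in V_{\mathbb R}$ satisfies $\sum_{X\in\mathcal X}\|Xf\|^2\le6N^2$.*

**Proof.** Write $\partial_{bs}=\partial/\partial v_{bs}$ and $C_{ts}=\sum_bv_{bt}\partial_{bs}$. Applied to a maximal minor, $C_{ts}$ replaces column $s$ by column $t$. So $C_{ts}$ acts on $V$ as $N\delta_{st}$. Since $C_{ts}\partial_{at}=\partial_{at}C_{ts}-\partial_{as}$, on $V$ we have

$$\sum_bE_{ab}E_{ba}=NE_{aa}+\sum_{s,t}v_{as}C_{ts}\partial_{at}=(2N-r)E_{aa}.$$

As $0\le E_{aa}\le N$, this gives $\sum_b\|E_{ba}f\|^2\le2N^2$. Using $\sum_bE_{bb}=rN$ and the commutation rule, we also get

$$\sum_b\|E_{ab}f\|^2=(N-r)\langle E_{aa}f,f\rangle+rN\le N^2.$$

Hence $\sum_X\|Xf\|^2\le2\sum_b\|E_{w_0b}f\|^2+2\sum_b\|E_{bk_0}f\|^2\le6N^2$. ∎

**Truncating the degree.** The next lemma is where a large $g$ is needed.

**Lemma 3.** *Let $J\ne K$ be a submodule of $K$. There is an integer $\Delta$ such that the part $R$ of $K/J$ with $j\le\Delta$ is nonzero, and the mean of $h+A(\Delta-j)$ over a bihomogeneous basis of $R$ is less than $\kappa N$.*

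**Proof.** Put $\ell=\lceil3N/\sqrt{g(A+2)}\,\rceil$. Let $d(i)$ be the dimension of the part of $K/J$ with $j\le i$. Let $\Delta$ be the least integer with

$$d(\Delta)>0\quad\text{and}\quad d(\Delta+1)\le(1+1/\ell)\,d(\Delta),$$

and write $d=d(\Delta)$. By minimality, $d(\Delta-i)\le(1+1/\ell)^{-i}d$ for $i\ge1$. The mean of $\Delta-j$ over $R$ is therefore

$$\frac1d\sum_{i\ge1}d(\Delta-i)\le\ell.\tag{5}$$

To bound the mean of $h$, identify $(K/J)_{\mathbb R}$ with the orthogonal complement $W$ of $J_{\mathbb R}$ in $K_{\mathbb R}$. Let $P$ be the orthogonal projection onto $W$.

Take a unit vector $f\in W$ of bidegree $(j,h)$ and an operator $X\in\mathcal X$. Since $XJ\subset J$, the vector $X^*f$ is orthogonal to $J$. Thus $X^*f=PX^*f+f_X$, where $f_X$ is orthogonal to $K$ and $Hf_X=(h-1)f_X$.

We may write $f_X=Z^*f'$ with $Hf'=(h+1)f'$. By (4), $\|f_X\|^2\ge(h+1)\|f'\|^2$. Also $\|f_X\|^2=\langle Zf_X,f'\rangle$. Together these give

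$$\|f_X\|^2\le\frac{\|Zf_X\|^2}{h+1}=\frac{\|[Z,X^*]f\|^2}{h+1}.$$

By (4) and Lemma 2, $\sum_X\|f_X\|^2\le6N^2/(h+1)$. The first identity in (4) now yields

$$2gh=\sum_X\big(\|X^*f\|^2-\|Xf\|^2\big)\le\sum_X\big(\|PX^*f\|^2-\|PXf\|^2\big)+\frac{6N^2}{h+1}.\tag{6}$$

Choose an orthonormal bihomogeneous basis of $W$. For basis vectors $f_1,f_2$, regard $\sum_X\langle Xf_1,f_2\rangle^2$ as a flow from $f_1$ to $f_2$. The last sum in (6) is then the inflow at $f$ minus the outflow. By Lemma 2, the outflow at any basis vector is at most $6N^2$.

Choose $h_0\in\{\ell,\dots,2\ell-1\}$ so that at most $d/\ell$ basis vectors have $j\le\Delta$ and $h=h_0$. Sum (6) over the set $\mathcal G$ of basis vectors with $j\le\Delta$ and $h>h_0$. Flows inside $\mathcal G$ cancel. Flow can enter $\mathcal G$ only from vectors with $j=\Delta+1$, or from vectors with $j\le\Delta$ and $h=h_0$. There are at most $d/\ell$ vectors of each kind. The final terms in (6) sum to at most $6N^2d/\ell$. Hence

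$$2g\sum_{f\in\mathcal G}h(f)\le18N^2d/\ell.$$

The other basis vectors with $j\le\Delta$ have $h<2\ell$. Combining this with (5), the mean of $h+A(\Delta-j)$ is at most

$$(A+2)\ell+\frac{9N^2}{g\ell}\le6N\sqrt{\frac{A+2}g}+(A+2)<\kappa N.$$

The last step uses $g(A+2)\le g^2<N^2$. ∎

**The subspace theorem.** We use Schmidt's theorem in the following form [23]. Let $d\ge2$, let $\ell_1,\dots,\ell_d$ be linearly independent linear forms in $d$ variables with real algebraic coefficients, and let $\eta>0$. Then the nonzero $z\in\mathbb Z^d$ with $\prod_i|\ell_i(z)|<|z|^{-\eta}$ lie in finitely many proper subspaces of $\mathbb Q^d$.

Applying this theorem to filtered spaces of polynomials is an idea of Corvaja and Zannier [8]. The slope argument below follows Faltings and Wüstholz [9] and Breuillard and de Saxcé [7]. The use of symmetry to constrain the extremal subspace appears in [1].

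Put

$$\Gamma=\Gamma_{\theta,c}=\exp\Big(-\sum_i\theta_iY_i-\sum_ic_iX_i\Big).$$

This is the substitution that fixes row $w_0$ and sends

$$w_i\mapsto w_i-\theta_iw_0,\qquad k_i\mapsto k_i-c_iw_0,\qquad k_0\mapsto k_0+\sum_i\theta_ik_i-\sum_ic_iw_i.\tag{7}$$

No member of $\mathcal X$ raises $j$, so $\mathcal X$ acts on the space $R$ of Lemma 3 and $\Gamma$ acts on $R_{\mathbb R}$. Give bidegree $(j,h)$ the *weight*

$$\omega=h+A(\Delta-j)-\kappa N.$$

By Lemma 3, the weights of a bihomogeneous basis of $R$ have negative sum.

**Lemma 4.** *Let $n_m\to\infty$, and let $\phi_m:R\to\mathbb Q$ be linear maps whose values on a fixed basis are integers. Suppose that $|\phi_m(\Gamma f)|\ll_f n_m^{\omega(f)}$ for each bihomogeneous $f\in R$. Then some nonzero submodule of $R$ is annihilated by infinitely many $\phi_m$.*

**Proof.** Let $\mathbb F=\mathbb Q(\theta,c)$, and let $R^x$ be the span of the bihomogeneous elements of weight at most $x$. For a $\mathbb Q$-subspace $F\subset R$ put

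$$D_F(x)=\dim_{\mathbb F}\big(F_{\mathbb F}\cap\Gamma R^x_{\mathbb F}\big),\qquad\deg F=\int x\,dD_F(x)=x^*\dim F-\int_{-\infty}^{x^*}D_F(x)\,dx,$$

where $x^*$ is the largest weight. The function $\deg$ takes finitely many values, and $\deg R<0$. Since $D_{F+F'}+D_{F\cap F'}\ge D_F+D_{F'}$, we have

$$\deg(F+F')+\deg(F\cap F')\le\deg F+\deg F'.$$

Let $\mu<0$ be the minimum of $\deg F/\dim F$ over $F\ne0$. The last inequality shows that a sum of minimizers is a minimizer. So there is a largest minimizer $R_1$.

*The space $R_1$ is a submodule.* The number $D_F(x)$ is determined by the rank of a matrix whose columns are a rational basis of $F$ and the image under $\Gamma$ of a rational basis of $R^x$. Each member of $\mathcal X$ raises $h$ by one, and $0\le h\le N$. So the entries are rational polynomials in $(\theta,c)$ of degree at most $N$, and the minors have degree at most $N2^{N^2}$. By admissibility, $D_F(x)$ is unchanged if $\theta$ and $c$ are replaced by indeterminates.

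It follows that $D_F(x)$ is unchanged by rational translations and nonzero rational rescalings of the parameters. Let $2^h$ and $2^j$ denote the operators that multiply each bihomogeneous part by these numbers. Both preserve $R^x$. On $R_{\mathbb F}$ we have

$$\Gamma_{\theta',c'}^{-1}\Gamma_{\theta,c}=\Gamma_{\theta-\theta',c-c'},\qquad2^{-h}\Gamma_{\theta,c}2^h=\Gamma_{\theta/2,c/2},\qquad2^{-j}\Gamma_{\theta,c}2^j=\Gamma_{\theta,2c}.$$

Thus $\deg$ is invariant under $2^h$, under $2^j$, and under $\Gamma_{\theta',c'}$ for rational $\theta',c'$. All these operators therefore preserve $R_1$. The first two make $R_1$ bigraded. Taking logarithms of the unipotent operators $\Gamma_{\theta',c'}$ shows that $R_1$ is stable under $\mathcal X$.

*The space $R_1$ is annihilated infinitely often.* Let $F\subset R_1$ be a $\mathbb Q$-subspace of largest dimension that is annihilated by infinitely many $\phi_m$, and keep only those $m$. Suppose that $d=\dim(R_1/F)>0$.

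The filtration by the spaces $\Gamma R^x_{\mathbb F}$ induces a filtration of $(R_1/F)_{\mathbb F}$ with dimensions $D_{R_1}(x)-D_F(x)$. This quotient therefore has a basis represented by elements $f_i\in(R_1)_{\mathbb F}\cap\Gamma R^{x_i}_{\mathbb F}$ with

$$\sum_{i=1}^dx_i=\deg R_1-\deg F\le\mu d<0.$$

Let $z_m\in\mathbb Z^d$ list the values of $\phi_m$ on a fixed, suitably scaled rational basis of $R_1/F$. By maximality of $F$, we have $z_m\ne0$ for large $m$. The hypothesis gives $|z_m|\ll n_m^{O(1)}$.

The numbers $\phi_m(f_i)$ are fixed, linearly independent linear forms in $z_m$ with real algebraic coefficients. Their product is $O(n_m^{\mu d})$. For $d=1$ this is impossible. For $d\ge2$, Schmidt's theorem puts infinitely many $z_m$ in one rational hyperplane. Those $\phi_m$ annihilate a subspace larger than $F$, a contradiction. Hence $F=R_1$. ∎

**Proof of Proposition 2.** Suppose there are counterexamples with $n=n_m\to\infty$. We may assume that they share the same $r\ge1$. For each, let $\mathbf v_m$ be the integer matrix with columns $v_1,\dots,v_r$. Let $\mathbf y_m$ be obtained from it by dividing the rows $k_0,\dots,k_g$ by $\sigma=\sigma_m$.

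A vector $v\in\mathbb Z^N$ with $|Lv|\le1/2$ and $w_0=0$ is zero. So row $w_0$ of $\mathbf y_m$ is nonzero, and some maximal minor containing that row is nonzero. Such a minor is killed by $Z$, so its $N$th power lies in $K$. Thus $K$ does not vanish identically at any $\mathbf y_m$.

Let $J\subset K$ be a submodule of largest dimension that vanishes at infinitely many $\mathbf y_m$, and keep only those $m$. We have just seen that $J\ne K$. Take $\Delta$ and $R$ from Lemma 3, and define

$$\phi_m(f)=\sigma^\Delta f(\mathbf y_m),\qquad f\in R.$$

This is well defined because $J$ vanishes at $\mathbf y_m$. If $f\in K$ has integer coefficients and bidegree $(j,h)$ with $j\le\Delta$, then $\phi_m(f)=\sigma^{\Delta-j}f(\mathbf v_m)$ is an integer.

Apply (7) to $\mathbf y_m$, and then subtract $\zeta/\sigma$ times row $w_0$ from row $k_0$. The second operation does not affect $f$. The resulting matrix is $L\mathbf v_m$ with its rows $w_0$, $w_i$, $k_i$, $k_0$ multiplied by $n$, $1$, $\sigma^{-1}$, $(n\sigma)^{-1}$ respectively. Hence

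$$|\phi_m(\Gamma f)|=n^h\sigma^{\Delta-j}\,|f(L\mathbf v_m)|\ll_f n^{h+A(\Delta-j)}\prod_{s=1}^r|Lv_s|^N\le n^{\omega(f)}.$$

By Lemma 4, some nonzero submodule of $R$ is annihilated by infinitely many $\phi_m$. Its preimage in $K$ is a submodule strictly larger than $J$ that vanishes at infinitely many $\mathbf y_m$. This contradicts the choice of $J$. ∎

**Proof of Theorem 1.** Shifting the interval and conjugating reduces the claim to $\tau\ge1$. Lengths $n<n_0$ are absorbed into $C$.

Let $\lambda_1,\dots,\lambda_N$ be the successive minima of $L\mathbb Z^N$ in the maximum norm. The number of lattice points of norm at most $1/2$ is $O_N\big(\prod_i(1+1/\lambda_i)\big)$ [13]. Apply Proposition 2 to independent vectors attaining the minima that are at most $1/2$. This gives $M(n,2\tau)\ll n^\kappa$. By Lemma 1,

$$|S(I,\tau,\nu,\nu')|\ll n^{1/2+\kappa/2}(\log2n)^{g+1}\ll n^{1/2+\epsilon},$$

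since $\kappa/2\le7\epsilon/8$. ∎

## 4 Matrices with the RIP

Theorem 1 gives a guarantee that does not depend on when the observation starts.

**Corollary 1.** *Let $u$ be as in Theorem 1. For all $n\ge1$, $s\in\mathbb Z$ and $p\le n^A$, the matrix $U_s$ satisfies*

$$\delta_q\le Cq\,n^{-1/2+\epsilon}.$$

*The same holds for the normalized zero-padded matrix. It also holds for the $n\times np$ delay–Doppler matrix with columns $n^{-1/2}\big(u_{s+i-j}\,e(il/n)\big)_{1\le i\le n}$, where $1\le j\le p$ and $0\le l<n$. In each case $\delta_q\to0$ as $n\to\infty$ for $q\le n^{1/2-2\epsilon}$, uniformly in $s$.*

**Proof.** For columns with different delays, the inner product has modulus $n^{-1}|S|$ for a sum covered by Theorem 1. Columns with the same delay and different $l$ are orthogonal. Apply (1). ∎

For ordinary polynomial phases, a second irrational coefficient already improves both exponents of [21].

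**Theorem 2.** *Let $\alpha,\beta$ be real algebraic numbers with $1,\alpha,\beta$ linearly independent over $\mathbb Q$, and let $u_t=e(\alpha t^3+\beta t^2)$. Fix $\lambda\ge1$ and $\epsilon>0$. For $q\le p\le\lambda n$, the matrix $U_p$ satisfies*

$$\delta_q\le C(\alpha,\beta,\lambda,\epsilon)\,q^{5/6}n^{-1/3+\epsilon}.$$

*In particular, distinct columns have inner products $O(n^{-1/3+\epsilon})$. Also $\delta_q\to0$ for $q\le n^\gamma$, for any fixed $\gamma<2/5$.*

For example, $\alpha$ may be the golden ratio and $\beta=\sqrt2$. The idea is that a large autocorrelation forces one integer to be a good denominator for $\alpha$ and $\beta$ together.

In this section $\|x\|$ is the distance from $x$ to the nearest integer. We use two published results, valid for each $\eta>0$.

- **Baker [3, Theorem 5.1, degree two].** Let $n$ be large and suppose that $|\sum_{t=1}^ne(a_2t^2+a_1t)|\ge nQ^{-1/2}>n^{1/2+\eta}$. Then some integer $1\le b\le Qn^\eta$ satisfies $\|ba_i\|\le Qn^{\eta-i}$ for $i=1,2$.
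- **Schmidt [22].** If $\alpha',\beta'$ are real algebraic numbers with $1,\alpha',\beta'$ linearly independent over $\mathbb Q$, then $M^{1+\eta}\|M\alpha'\|\,\|M\beta'\|\gg1$ for all integers $M\ge1$.

**Proof of Theorem 2.** We may assume that $n$ is large and $\epsilon$ is small. Put $\eta=\epsilon/2$. For $1\le\tau\le\lambda n$ let

$$\rho(\tau)=n^{-1}\max_{0\le s\le\lambda n}|S(\{s+1,\dots,s+n\},\tau)|.$$

Let $\rho_m$ be the $m$th largest of these numbers. We claim that

$$\rho_m\ll m^{-1/6}n^{-1/3+2\eta}.\tag{8}$$

Since $m\le\lambda n$, this is clear if $\rho_m\le n^{-1/2+\eta}$. Otherwise put $Q=\rho_m^{-2}<n^{1-2\eta}$, and take any lag with $\rho(\tau)\ge\rho_m$. Up to a constant, the phase of $u_{s+t+\tau}\overline{u_{s+t}}$ is

$$3\alpha\tau t^2+\big(3\alpha\tau(2s+\tau)+2\beta\tau\big)t.$$

Take $b$ from Baker's theorem and put $M=b\tau$. Since $2s+\tau$ is an integer of size $O(n)$,

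$$1\le M\ll Qn^{1+\eta},\qquad\|3M\alpha\|\le Qn^{\eta-2},\qquad\|2M\beta\|\ll Qn^{\eta-1}.\tag{9}$$

Let $M'$ be a solution of (9), or the positive difference of two solutions. Then $M'\ll n^2$, and Schmidt's inequality for $(3\alpha,2\beta)$ gives $M'\gg n^{3-4\eta}Q^{-2}$. So (9) has $O(Q^3n^{5\eta-2})$ solutions. Each has $O(n^\eta)$ divisors $\tau$. Hence $m\ll Q^3n^{6\eta-2}$, which implies (8).

Each lag occurs at most twice in a row of the Gram matrix. By (1) and (8),

$$\delta_q\le2\sum_{m<q}\rho_m\ll q^{5/6}n^{-1/3+\epsilon}.$$

The bound on inner products is the case $q=2$. The last assertion follows by taking $\epsilon$ small. ∎

So the exponent $3/8$ is not a barrier for cubic chirps with quadratic irrational coefficients once a quadratic term is allowed. We do not settle the conjecture of [21] for the monomial $e(\alpha t^3)$ itself.

## 5 Discussion

Theorem 1 and Proposition 1 show that the supremum of the decay exponents of staircase chirps is exactly $1/2$. The sequence depends on $\epsilon$ and $A$, and we do not obtain a single chirp with exponent $1/2-o(1)$.

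The sequences keep the low storage cost of the design in [21]. For fixed parameters, Liouville's inequality shows that $O(\log(2+|t|))$ digits determine every integer part in (2). Each sample can thus be computed directly from its index.

The guarantees are asymptotic. The subspace theorem gives no value for $C$, and the admissible parameters above have very large degree. Theorem 2 uses simple parameters, but its proof does not allow arbitrary Doppler shifts or starting times. Both theorems concern complex sequences, and we make no claim about their real parts.

Finally, Proposition 1 limits correlations and not the RIP itself. Random convolution matrices, studied in [4, 12], reach nearly linear order [15]. The phases in (2) are generalized polynomials in the sense of [5]. We do not know whether any phase in that class gives Toeplitz matrices of RIP order beyond $\sqrt n$.

## References

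1. M. Aka, E. Breuillard, L. Rosenzweig and N. de Saxcé, Diophantine approximation on matrices and Lie groups, *Geom. Funct. Anal.* 28 (2018).
2. W. O. Alltop, Complex sequences with low periodic correlations, *IEEE Trans. Inform. Theory* 26 (1980).
3. R. C. Baker, *Diophantine Inequalities*, Oxford University Press, 1986.
4. W. U. Bajwa, J. Haupt, G. Raz, S. Wright and R. Nowak, Toeplitz-structured compressed sensing matrices, *IEEE Workshop on Statistical Signal Processing*, 2007.
5. V. Bergelson and A. Leibman, Distribution of values of bounded generalized polynomials, *Acta Math.* 198 (2007).
6. J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, *Duke Math. J.* 159 (2011).
7. E. Breuillard and N. de Saxcé, A subspace theorem for manifolds, arXiv:2101.04055.
8. P. Corvaja and U. Zannier, On a general Thue's equation, *Amer. J. Math.* 126 (2004).
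9. G. Faltings and G. Wüstholz, Diophantine approximations on projective spaces, *Invent. Math.* 116 (1994).
10. F. Götze, Lattice point problems and values of quadratic forms, *Invent. Math.* 157 (2004).
11. K. Gyarmati, On the correlation of subsequences, *Unif. Distrib. Theory* 7 (2012).
12. J. Haupt, W. U. Bajwa, G. Raz and R. Nowak, Toeplitz compressed sensing matrices with applications to sparse channel estimation, *IEEE Trans. Inform. Theory* 56 (2010).
13. M. Henk, Successive minima and lattice points, *Rend. Circ. Mat. Palermo (2) Suppl.* 70 (2002).
14. M. Herman and T. Strohmer, High-resolution radar via compressed sensing, *IEEE Trans. Signal Process.* 57 (2009).
15. F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, *Comm. Pure Appl. Math.* 67 (2014).
16. C. Kümmerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.
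17. H. Liu and Z. Liu, An explicit upper bound of generalized quadratic Gauss sums and its applications for asymptotically optimal aperiodic polyphase sequence design, arXiv:2601.16599.
18. J. Marklof and M. Welsh, Bounds for theta sums in higher rank I, II, arXiv:2108.01040 and arXiv:2305.06995.
19. C. Mauduit and A. Sárközy, On finite pseudorandom binary sequences I, *Acta Arith.* 82 (1997).
20. M. Ru and P. Vojta, Schmidt's subspace theorem with moving targets, *Invent. Math.* 127 (1997).
21. V. Saligrama, Deterministic designs with deterministic guarantees: Toeplitz compressed sensing matrices, sequence design and system identification, arXiv:0806.4958.
22. W. M. Schmidt, Simultaneous approximation to algebraic numbers by rationals, *Acta Math.* 125 (1970).
23. W. M. Schmidt, *Diophantine Approximation*, Lecture Notes in Mathematics 785, Springer, 1980.
24. L. R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inform. Theory* 20 (1974).
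25. *A square-root bound for the peak sidelobe level of binary sequences*, arXiv:2612.28471.
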